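# Decidability, finite strategies and small models for witness-free intuitionistic theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small countermodels and finite refutation strategies are sufficient conditions for decidability. We prove converses for finitely axiomatized relational theories in intuitionistic first-order logic. Suppose that no axiom has a strictly positive existential quantifier. Then the theory is decidable exactly when each finite set of formulas divides the elements of every Kripke world into boundedly many classes of interchangeable elements, and exactly when every unprovable sentence is refuted by a finite strategy. Otherwise it is $\Sigma^0_1$-complete. If the axioms are universal and include excluded middle for atoms, decidability is equivalent to the finite model property and can be recognized from the axioms. It then yields countermodels with linearly many elements and an explicit bound on eigenvariables.

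## 1 Introduction

Under the Curry–Howard isomorphism, a finite set of first-order axioms is a library of dependently typed functions, and a proof from these axioms is a program that calls the library. Synthesis over a library can be fully automated only if the corresponding intuitionistic theory is decidable. We would like to know which theories are, and why.

Proof search can be presented as a game in which Eros builds a proof and Afrodite defends a countermodel [17], or as a run of an Arcadian automaton [20]. Zielenkiewicz [19] proposed that the size of small models controls two resources of this search: the number of essentially different variables in Afrodite's strategy, and the number of eigenvariables in a proof. Some structure on the class of formulas is needed for this. The class of all theorems has trivial small models, but a computable bound on its eigenvariables would decide the logic. We therefore fix a finite theory and allow all sentences of its signature as goals. We then ask the converse question: must a *decidable* theory have such small resources?

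The decision problem for intuitionistic theories has a long history. A single monadic predicate gives an undecidable theory [13], even with two variables [14]. Lifshits showed that the theory of equality is undecidable, and that it becomes decidable when excluded middle is assumed for equations [12]. Gabbay [4] and Smoryński [15] gave sufficient conditions and settled many particular theories. We know of no earlier necessary and sufficient structural condition for a general syntactic class of axioms.

We give one for *witness-free* theories, the finite relational theories in which $\exists$ has no strictly positive occurrence. They include all finite theories written with $\forall,\to,\land,\lor,\bot$, with any alternation of quantifiers. Theorem 2 shows that such a theory is decidable if and only if it has *bounded diversity*, which is a bound on the number of classes of interchangeable elements. Both properties are also equivalent to the existence of finite Afrodite strategies. Examples show that the restriction on $\exists$ cannot be dropped, and that finite strategies cannot be replaced by finite models.

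For universal theories with excluded middle for atoms, Theorem 3 goes further. Decidability forces small models, and a bound on eigenvariables of the form proposed in [19]. Moreover, an algorithm tells which of these theories are decidable. No result of [19] is used in the proofs.

Section 2 fixes the definitions. Section 3 derives bounded diversity from decidability, and Section 4 turns bounded diversity into finite strategies. Section 5 treats small models and eigenvariables.

## 2 Preliminaries

We use intuitionistic first-order logic with $\bot,\land,\lor,\to,\forall,\exists$ over a finite relational signature. Equality is not built in, but a theory may have a binary predicate $=$ with the usual axioms. A *theory* $T$ is a finite set of sentences. It is *decidable* if the set of sentences of its signature that it proves is decidable.

**Definition 1 (witness-free theory).** A finite set $\Phi$ of formulas is *closed* if:

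- it contains $T$ and an atom $P(x_1,\dots,x_n)$ for each predicate $P$;
- with $\beta\land\gamma$ or $\beta\lor\gamma$ it contains $\beta$ and $\gamma$;
- with $\beta\to\gamma$, $\forall y\gamma$ or $\exists y\gamma$ it contains $\gamma$.

The least closed set is $\Phi_T$. The theory is *witness-free* if no member of $\Phi_T$ begins with $\exists$.

Thus premises of implications in the axioms are unrestricted, and so are goals.

### 2.1 Models

A *model* has a poset of worlds and a nonempty structure with domain $D_w$ at each world. For $w\le w'$ it has a map $D_w\to D_{w'}$ that preserves atoms, and these maps compose in the obvious way. Forcing $\Vdash$ is defined as usual, with parameters carried along the maps. In an *ordinary* Kripke model the maps are inclusions. The logic is sound for all models and complete for countable ordinary ones [5].

A *cone* is a model with a least world, its root. For a cone $K$, the notation $K\Vdash\varphi$ refers to the root. Models are two-sorted classical structures in which the forcing of any fixed formula is first-order definable. Hence the compactness and Löwenheim–Skolem theorems apply to them.

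The theory $T$ has the *finite model property* if every sentence that it does not prove fails in an ordinary model of $T$ with finitely many worlds and elements.

### 2.2 Games

We use the game of cut-free proof search, a variant of the one in [17]. A position is a judgement $\Gamma\vdash\tau$. The game for $\varphi$ starts at $T\vdash\varphi$ with one variable available. Eros selects an assumption or the goal, with the effect shown below. Assumptions are never removed.

| Formula | Selected as an assumption | Selected as the goal |
|---|---|---|
| $\beta\land\gamma$ | both conjuncts are added | Afrodite picks a conjunct |
| $\beta\lor\gamma$ | Afrodite adds a disjunct | Eros picks a disjunct |
| $\beta\to\gamma$ | Afrodite adds $\gamma$ or makes $\beta$ the goal | $\beta$ is added, and $\gamma$ is the goal |
| $\forall y\gamma$ | Eros adds an instance | the goal is a fresh instance |
| $\exists y\gamma$ | a fresh instance is added | Eros picks an instance |

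Eros instantiates with available variables. A fresh instance uses a new variable, called an *eigenvariable*, which then becomes available. Eros wins when $\tau\in\Gamma$ or $\bot\in\Gamma$. By cut elimination, he has a winning strategy if and only if $T$ proves $\varphi$.

### 2.3 Interchangeable elements

Let $M$ be a classical relational structure. Two elements are *indistinguishable*, written $a\approx b$, if replacing $a$ by $b$ at one position of a tuple never changes the truth of a relation. The quotient $M/{\approx}$ is the *reduction* of $M$. The structure is *reduced* if $\approx$ is equality.

Elements are *twins* if exchanging their $\approx$-classes is an automorphism of $M/{\approx}$. This is an equivalence relation, and the number of its classes is the *diversity* of $M$. Indistinguishability corresponds to the equivalence of variables in [19]. Diversity adapts the neighbourhood diversity of graphs [10].

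Twins remain twins when other elements or relations are deleted. To see this, assume that $M$ is reduced, so that $(a\,b)$ is an automorphism of the smaller structure. There either $a\approx b$, or the classes of $a$ and $b$ are singletons, because a third element $c\approx a$ would also satisfy $c\approx b$.

For a finite set $\Phi$ of formulas, the *$\Phi$-profile* of a world $w$ is the classical structure on $D_w$ with one relation $\{\bar a: w\Vdash\varphi(\bar a)\}$ for each $\varphi\in\Phi$. In such structures $\varphi$ is a relation symbol.

**Definition 2 (bounded diversity).** The theory $T$ has *bounded diversity* if for every finite $\Phi$ there is $t$ such that all $\Phi$-profiles in all models of $T$ have diversity at most $t$.

By the preceding remark it suffices to consider closed sets $\Phi$.

A linearly ordered set $A$ of elements is *indiscernible over* a finite set $B$, disjoint from $A$, if increasing tuples from $A$ of equal length satisfy the same atomic formulas with parameters in $B$. We omit $B$ when it is empty. By Ramsey's theorem, infinite ordered sets have infinite indiscernible subsets, and long finite ones have long indiscernible subsets.

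## 3 Decidability and bounded diversity

In this section $T$ is witness-free, and all worlds belong to models of $T$. We first describe a configuration of cones that makes $T$ undecidable. We then show that unbounded diversity always produces this configuration, which gives Theorem 1.

### 3.1 Gluing cones

The following construction refines the familiar operation of adding a root below several Kripke models.

Let $\Phi$ be closed. A *family* over a nonempty $\Phi$-structure $M$ consists of cones $K_1,\dots,K_m$ that are models of $T$, and maps $g_i$ from $M$ to the root domain of $K_i$, such that:

- **(G1)** for all $i$ and $\varphi\in\Phi$, $M\models\varphi(\bar a)$ if and only if $K_i\Vdash\varphi(g_i\bar a)$;
- **(G2)** if $\exists y\gamma\in\Phi$ holds of $\bar a$ in $M$, then $M\models\gamma(\bar a,b)$ for some $b$.

For $\Phi=\Phi_T$ condition (G2) is vacuous. This is how we use the assumption on $T$.

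A *gluing* adds a finite poset of new worlds to the disjoint union of the cones. Each new world $v$ lies below the cones indexed by a nonempty set $I(v)$, where $v\le v'$ implies $I(v)\supseteq I(v')$. New worlds have the domain and atoms of $M$. The maps between them are identities, and the map to the root of $K_i$ is $g_i$.

An instance $\alpha(\bar a)$ with $\bar a$ in $M$ is *transparent* if in every gluing, for every new world $v$,
$$v\Vdash\alpha(\bar a)\quad\text{iff}\quad K_i\Vdash\alpha(g_i\bar a)\text{ for all }i\in I(v).$$

**Lemma 1.**

(a) Every new world has $\Phi$-profile $M$. In particular, every gluing is a model of $T$.

(b) If $\gamma\in\Phi$, all instances of $\beta\to\gamma$ and of $\forall y\gamma$ are transparent.

(c) An instance of $\beta\to\gamma$ is transparent if no $K_i$ forces the corresponding instance of $\gamma$.

*Proof.* Whatever a new world forces is forced by the cones above it. This gives one direction of each claim.

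The other direction of (a) is proved by induction on $\varphi\in\Phi$. Atoms, $\bot$, $\land$ and $\lor$ are immediate, and $\exists$ uses (G2). The remaining cases follow from (b), whose proof uses (a) only for $\gamma$.

For (b), suppose that the cones above $v$ force the instance. Only new worlds $v'\ge v$ need checking. Choose $i\in I(v')$. If $v'\Vdash\beta(\bar a)$, then $K_i$ forces $\beta(g_i\bar a)$ and hence $\gamma(g_i\bar a)$. So $M\models\gamma(\bar a)$, and $v'\Vdash\gamma(\bar a)$. In the universal case $K_i\Vdash\gamma(g_i\bar a,g_ib)$ for every $b\in M$, so $v'\Vdash\gamma(\bar a,b)$.

For (c), a cone that forces the implication does not force its premise, and neither does any new world below that cone. ∎

### 3.2 Independent failures

**Definition 3 (independent failures).** The theory $T$ has *independent failures* if there is a formula $\alpha(\bar x,\bar u)$ with the following property. For every $m$ there are a family $K_1,\dots,K_m$ over some $M$, and tuples $\bar s,\bar c_1,\dots,\bar c_m$ in $M$, such that all instances $\alpha(\bar c,\bar s)$ are transparent and
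$$K_i\nVdash\alpha(g_i\bar c_j,g_i\bar s)\quad\text{iff}\quad i=j.$$

We shall code an edge of a graph by a world that sees two cones, an idea that goes back to Kripke [9]. We have no control over the inner worlds of the cones, or over tuples other than the $\bar c_j$. Two extra cones will hide their behaviour.

We use Lavrov's form of Trakhtenbrot's theorem [11, 2]: the sentences true in all symmetric irreflexive graphs, and those false in some finite such graph, are effectively inseparable. The one-vertex graph can be tested separately, so we may require graphs to have at least two vertices.

**Proposition 1.** If $T$ has independent failures, its set of theorems is $\Sigma^0_1$-complete, and no set between the theorems of pure logic and those of $T$ is decidable.

*Proof.* Let $G$ be a graph on $\{1,\dots,n\}$, where $n\ge2$. Take a family as in Definition 3, indexed by $1,\dots,n,p,q$, and suppress $\bar s$ from the notation. Form a gluing with the following new worlds:

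- a world $v_i$ with $I(v_i)=\{p,i\}$ for each vertex $i$;
- a world $v_{ij}$ with $I(v_{ij})=\{p,i,j\}$ for each edge $ij$;
- a root $r$ below everything.

The new worlds other than $r$ are pairwise incomparable. Write $\alpha_p=\alpha(\bar c_p)$ and $\alpha_q=\alpha(\bar c_q)$. The formula $F=\alpha_p\lor\alpha_q$ fails at $r$ and nowhere else. Put
$$\mathrm{Le}(\bar x,\bar y)=\bigl(\alpha_q\land\alpha(\bar y)\to\alpha_p\lor\alpha(\bar x)\bigr),\qquad
\mathrm{Ne}(\bar x,\bar y)=\bigl(\alpha_q\to\alpha_p\lor\alpha(\bar x)\lor\alpha(\bar y)\bigr).$$
Let $S$ be the classical structure whose elements are the tuples of $M$ of length $|\bar x|$, with Le and Ne as forced at $r$. To evaluate these relations we need only inspect the worlds that force $\alpha_q$ but not $\alpha_p$. They are the $v_i$, the $v_{ij}$, and some worlds of $K_p$.

Call $\bar c$ *good* if $K_p\Vdash\alpha(g_p\bar c)$. Let $X(\bar c)$ be the set of vertices $i$ with $K_i\nVdash\alpha(g_i\bar c)$. Transparency gives two facts.

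1. For good $\bar c$, $\mathrm{Le}(\bar c,\bar d)$ holds if and only if $\bar d$ is not good or $X(\bar c)\subseteq X(\bar d)$.
2. If $\bar c$ is not good, $\bar d$ is good and $|X(\bar d)|\le1$, then $\mathrm{Le}(\bar c,\bar d)$ fails. Indeed, it fails at any $v_i$ with $i\notin X(\bar d)$.

Call $\bar d$ a *zero* if $\mathrm{Le}(\bar d,\bar c)$ holds for all $\bar c$. Comparison with $\bar c_q$ shows that the zeros are exactly the good tuples with $X=\emptyset$. Call $\bar d$ a *point* if it is not a zero, and every $\bar c$ with $\mathrm{Le}(\bar c,\bar d)$ is a zero or satisfies $\mathrm{Le}(\bar d,\bar c)$. Comparison with $\bar c_1,\dots,\bar c_n$ shows that the points are exactly the good tuples with $|X|=1$.

Two points are related by Le exactly when they name the same vertex. For points naming distinct vertices $i,j$, the relation Ne fails exactly when $v_{ij}$ exists. Thus a first-order interpretation, independent of $G$, recovers $G$ from $S$.

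For a graph sentence $\theta$, let $\theta'$ be the classical sentence in Le and Ne saying that, if this interpretation gives a graph with at least two vertices, then that graph satisfies $\theta$. Write $\theta'$ with $\neg,\land,\forall$ and doubly negate its atoms. Replace $\bot$ by $F$, variables by tuples, and Le and Ne by their definitions. Quantify universally over the parameters $\bar s,\bar c_p,\bar c_q$, and call the result $\theta^*$.

If $\theta$ is valid, then $\theta^*$ is provable in pure logic, since the Gödel–Gentzen translation is provable in minimal logic [16]. Suppose instead that $\theta$ fails in a finite $G$. Every translated subformula holds wherever $F$ does, so at $r$ it has its classical value in $S$. Hence $\theta^*$ fails in a model of $T$.

The preimage of any intermediate set under $\theta\mapsto\theta^*$ therefore separates an effectively inseparable pair. Such a set is undecidable, and it is $\Sigma^0_1$-complete if it is recursively enumerable. ∎

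**For the remaining lemmas and propositions of this section, assume that $T$ has no independent failures.**

### 3.3 Indistinguishable elements

Every closed set can be obtained from $\Phi_T$ by adding formulas one at a time in order of length, and all intermediate sets are closed. Suppose that $\alpha$ is added to $\Phi$ in this way. There are two cases.

- The formula $\alpha$ is *local*: an atom, $\bot$, a conjunction, a disjunction or an existential formula. Its relation is then classically definable without equality in the $\Phi$-profile.
- The formula $\alpha$ is $\beta\to\gamma$ or $\forall y\gamma$ with $\gamma\in\Phi$. Then Lemma 1(b) applies.

**Lemma 2.**

(a) Elements indistinguishable in the $\Phi_T$-profile of a world are indistinguishable in all its profiles.

(b) Elements $a,b$ are indistinguishable in a $\Phi_T$-profile if and only if they are indistinguishable in its substructure on $\{a,b\}$.

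*Proof.* (a) Assume the claim for $\Phi$, and add $\alpha$. The local case is clear. In the other case, suppose that $w\Vdash\alpha(\bar c)$ and $w\nVdash\alpha(\bar d)$, although $\bar c\approx\bar d$ coordinatewise.

Add to $D_w$ disjoint tuples $\bar c_1,\dots,\bar c_m$ of distinct new elements. Let $g_i$ fix $D_w$, send $\bar c_i$ to $\bar d$, and send every other $\bar c_j$ to $\bar c$. All the $g_i$ pull the $\Phi$-profile of $w$ back to the same structure $M$. It satisfies (G2) because the maps are onto. Taking the cone at $w$ for each $K_i$ gives independent failures, a contradiction.

(b) One direction is trivial. For the other, use Lemma 1 with $m=1$ to put a new world $v$ below the given world, with the substructure on $\{a,b\}$ as its $\Phi_T$-profile. For $\varphi\in\Phi_T$ and a free variable $x$ of $\varphi$, let
$$\lambda(x,x')=\forall\bar z\,\bigl(\varphi(x,\bar z)\leftrightarrow\varphi(x',\bar z)\bigr).$$
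The world $v$ forces $\lambda(a,a)$. By (a) it forces $\lambda(a,b)$, and so does the world above it. ∎

Thus $\approx$ is defined in all $\Phi_T$-profiles by one classical quantifier-free formula without equality.

### 3.4 Profiles of the axioms

**Samples.** A *sample* at $w$ is a finite substructure of the $\Phi_T$-profile of $w$ whose elements are pairwise distinguishable. By Lemma 2(b), all its substructures are reduced.

Let $k$ bound the arities in $\Phi_T$. In a reduced structure, two elements fail to be twins exactly when exchanging them changes a relation on some tuple of length at most $k$. This is an existential condition, if equality is allowed. In particular, a bound on the diversity of samples also bounds the diversity of $\Phi_T$-profiles.

We need a formula that behaves as falsity on a sample. A sample $D$ at $w$ is *anchored by* $F(\bar u)$ if for some tuple $\bar s$ in $D$ we have $w\nVdash F(\bar s)$ and
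$$w\Vdash\varphi(\bar d)\lor\bigl(\varphi(\bar d)\to F(\bar s)\bigr)\qquad\text{for all }\varphi\in\Phi_T\text{ and }\bar d\text{ in }D.\tag{1}$$
The next proof uses maximal worlds, as in selective filtration [3].

**Lemma 3.** If samples have unbounded diversity, then so do the samples anchored by some fixed formula.

*Proof.* Suppose that, for each formula, the samples anchored by it have bounded diversity. Let $t$ be a common bound for the subformulas of $T$.

Let $D$ be a sample of diversity greater than $t$ at the root $w$ of a cone $K$. It has a subsample $S$ of diversity greater than $t$ and size at most $(t+1)+k(t+1)^2$. List $S$ as $\bar s$. Let $F(\bar s)$ be the disjunction of the instances of $\Phi_T$-formulas over $S$ that fail at $w$. Only finitely many formulas $F$ can arise in this way, whatever $D$ is. It therefore suffices to show that $D$ is anchored by $F$ in some model of $T$.

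Consider an instance of a subformula $\beta\to\gamma$ or $\forall y\gamma$ of $T$ that fails at $w$. The failure is witnessed at a world $w'$ that refutes some instance $\gamma(\bar b)$, and forces the premise in the case of an implication. Among the worlds above $w'$ that refute $\gamma(\bar b)$, choose $w''$ forcing as many instances of $\Phi_T$-formulas over $S$ and $\bar b$ as possible. It still witnesses the failure. By maximality, it satisfies (1) for these instances, with $\gamma(\bar b)$ in place of $F(\bar s)$.

We claim that $w''\Vdash F(\bar s)$. Otherwise the facts over $S$ are the same at $w$ and $w''$, so the image of $S$ is a sample isomorphic to $S$. Extend it by members of $\bar b$ until every member of $\bar b$ is represented up to $\approx$. By Lemma 2(a), the resulting sample is anchored by $\gamma$. Its diversity exceeds $t$, which is impossible.

Now delete from $K$ all worlds except $w$ and those that force $F(\bar s)$. The latter form an upward closed set, so forcing there is unchanged. By the claim and induction on formulas, subformulas of $T$ also keep their values at $w$. The result is a model of $T$ in which $D$ is a sample and only the root refutes $F(\bar s)$. Hence (1) holds. ∎

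The next lemma concerns classical structures only, and does not depend on $T$.

**Lemma 4.** Let $U$ be a structure in a finite signature with arities at most $k$, all of whose substructures are reduced. Let $A$ be an infinite set, indiscernible over a tuple $\bar s$ and not contained in a twin class. There is an existential formula $\varepsilon(\bar x)$, with equality, that has the following property.

For every $m$ there are finite substructures $M,N_1,\dots,N_m$ containing $\bar s$, embeddings $g_i:M\to N_i$ fixing $\bar s$, and tuples $\bar c_0,\dots,\bar c_m$ in $M$, such that
$$N_i\models\varepsilon(g_i\bar c_j)\quad\text{iff}\quad i=j\qquad(1\le i\le m,\ 0\le j\le m).$$
If no two elements of $A$ are twins, we can also ensure $U\models\varepsilon(g_i\bar c_0)$ for all $i$.

*Proof.* Choose $a,b\in A$ that are not twins. They already fail to be twins in a set $B$ consisting of $\bar s,a,b$ and at most $k$ other elements. Choose an infinite $A'\subseteq A\setminus B$ indiscernible over $B$. Reversing the order if necessary, we may take $A'$ of order type $\omega$.

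*Case 1: $A'$ is not contained in a twin class of $B\cup A'$.* Then the value of some atomic formula over $B$, on distinct elements of $A'$, depends on their order. Any two orderings are connected by exchanges of neighbours. So there is a literal $\delta(\bar u,x,y,\bar v)$ over $B$ that, for increasing $\bar u,\bar v$, is true when $\bar u<x<y<\bar v$ and false when $\bar u<y<x<\bar v$.

Choose $\bar p<a_0<a_1<\dots<a_{2m+2}<\bar q$ in $A'$, with $\bar p,\bar q$ increasing. Let $M$ consist of $B,\bar p,\bar q$ and the $a_l$ with $l$ even. Let $N_i=M\cup\{a_{2i+1}\}$, with $g_i$ the inclusion. Put $\bar c_j=(B,\bar p,\bar q,a_{2j},a_{2j+2})$, and let $\varepsilon(\bar c_j)$ be
$$\exists z\,\bigl(z\notin\bar c_j\land\delta(\bar p,a_{2j},z,\bar q)\land\delta(\bar p,z,a_{2j+2},\bar q)\bigr).$$
In $N_i$ this says that some $a_l$ lies strictly between $a_{2j}$ and $a_{2j+2}$, which means that $i=j$. In $U$, the element $a_1$ witnesses $\varepsilon(\bar c_0)$.

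*Case 2: $A'$ is contained in a twin class of $B\cup A'$.* At least one of $a,b$ lies outside this class, say $a$. Let $\varepsilon(x,y)$ say that $x$ and $y$ are not twins. Take $A''\subseteq A'$ with $m+k+2$ elements, and let every $N_i$ be $B\cup A''$. There $a$ is not a twin of the elements of $A''$, since a witnessing tuple can be moved into $B\cup A''$ by permuting $A'$.

Atomic formulas over $\bar s$ do not depend on the order of arguments from $A'$. By indiscernibility, the same holds for $A$. Hence every permutation of $\{a\}\cup A''$ is an automorphism of $M=\bar s\cup\{a\}\cup A''$.

Choose distinct $a_*,a_0,\dots,a_m\in A''$. Put $\bar c_j=(a_j,a_*)$, and let $g_i$ exchange $a$ and $a_i$. Then $g_i\bar c_j$ is a pair of twins in $N_i$ exactly when $j\ne i$. The last assertion holds because $g_i\bar c_0$ is a pair of distinct elements of $A$. ∎

**Proposition 2.** The diversity of $\Phi_T$-profiles is bounded.

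*Proof.* Suppose not, and take $F$ from Lemma 3. A subsample of an anchored sample is anchored if it contains $\bar s$. By compactness there is a structure $U$ with a tuple $\bar s$ and infinitely many twin classes, all of whose finite substructures containing $\bar s$ are copies of samples anchored by $F(\bar s)$. Choose an infinite set of pairwise non-twins, indiscernible over $\bar s$, and apply Lemma 4.

Translate $\varepsilon$ into an intuitionistic formula $\varepsilon^F(\bar x,\bar u)$ as follows. Replace equality by the quantifier-free definition of $\approx$. Push negations down to the relation symbols $\varphi\in\Phi_T$. Finally, replace each such $\neg\varphi$ by $\varphi\to F(\bar u)$.

For each $i$, choose a finite $D_i$ with $N_i\subseteq D_i\subseteq U$ and $D_i\models\varepsilon(g_i\bar c_0)$. Regard $D_i$ as an anchored sample at the root $w_i$ of a cone. By Lemma 1 we can add a new root $v_i$ with $\Phi_T$-profile $N_i$. Call the resulting cone $K_i$. These cones, with the maps $g_i$, form a family over $M$.

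By (1), a translated literal over $D_i$ is forced at $w_i$ exactly when the literal is true in $D_i$. The same holds at $v_i$ for literals over $N_i$. Hence
$$w_i\Vdash\varepsilon^F(g_i\bar c_0,\bar s),\qquad\text{and}\qquad v_i\Vdash\varepsilon^F(g_i\bar c_j,\bar s)\ \text{ iff }\ i=j.$$
Consider $\alpha(\bar x)=\varepsilon^F(\bar x,\bar s)\to\varepsilon^F(\bar c_0,\bar s)$, with parameters $\bar c_0,\bar s$. In $K_i$ its conclusion fails at the root and nowhere else. So its instances are transparent by Lemma 1(c), and the instance for $\bar c_j$ fails in $K_i$ exactly when $i=j$. These are independent failures, a contradiction. ∎

### 3.5 Profiles of arbitrary formulas

**Proposition 3.** For every closed $\Phi$, the diversity of $\Phi$-profiles is bounded.

*Proof.* Start from Proposition 2 and add one formula $\alpha$ at a time. A local formula does not change the twin classes. Suppose that $\alpha$ is not local, has $r$ free variables, and makes diversity unbounded when added to $\Phi$.

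Fix $m$ and put $n=(2r+1)m$. For a world $w$, let $M$ be its $\Phi$-profile restricted to representatives of the $\approx$-classes, and let $R$ be the relation of $\alpha$ on $M$. By Lemma 2(a), $M$ and $(M,R)$ are copies of the reductions of the two profiles. We can therefore choose $w$ so that one twin class of $M$ contains $2n$ elements that are pairwise non-twins in $(M,R)$.

Split these elements into $n$ pairs, and let $\sigma_j$ exchange the $j$-th pair. Each $\sigma_j$ is an automorphism of $M$, but there is $\bar c_j\in R$ with $\sigma_j\bar c_j\notin R$.

Join distinct indices $i,j$ if $\bar c_j$ meets the $i$-th pair or $\bar c_i$ meets the $j$-th pair. Any $l$ indices span at most $rl$ edges, so this graph is $(2r+1)$-colourable. It thus has an independent set of size $m$. For $i,j$ in that set, $\sigma_i\bar c_j\notin R$ holds exactly when $i=j$.

Let each $K_i$ be the cone at $w$, with $g_i=\sigma_i$. This is a family over $M$, since existential witnesses can be replaced by their representatives. By Lemma 1(b) we have independent failures, a contradiction. ∎

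Propositions 1 and 3 together give the main result of this section.

**Theorem 1.** Let $T$ be a finite witness-free theory in a finite relational signature. If $T$ does not have bounded diversity, then its set of theorems is $\Sigma^0_1$-complete, and no set between the theorems of pure logic and those of $T$ is decidable.

## 4 Bounded diversity and finite Afrodite strategies

We now describe finite strategies, check that they are effective certificates of unprovability, and construct them from bounded diversity. They are a form of quasimodel [18]. Well-quasi-orders have been applied to expanding domains in [6].

### 4.1 Finite strategies

Call a nonempty countable structure *simple* if it is partitioned into finitely many *blocks* so that every permutation preserving each block is an automorphism. The *pattern* of a tuple records the blocks of its entries and the equalities between them. A simple structure has a finite description: the block sizes in $\mathbb N\cup\{\omega\}$, and a *table* giving the value of each relation on each pattern.

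Fix a sentence $\varphi$. Let $\Phi$ consist of $\Phi_T$ and all subformulas of $T$ and $\varphi$.

**Definition 4 (finite strategy).** A *finite strategy against $\varphi$* is a finite set $Q$ of simple $\Phi$-structures such that the axioms of $T$ hold in all of them, $\varphi$ fails in at least one, and each $M\in Q$ satisfies the following conditions.

1. The relations of atoms with the same predicate agree under substitution. The relations of $\bot$, conjunctions, disjunctions and existential formulas obey the classical truth conditions.
2. If $(\beta\to\gamma)(\bar a)$ and $\beta(\bar a)$ hold, so does $\gamma(\bar a)$. If $(\forall y\gamma)(\bar a)$ holds, so does every $\gamma(\bar a,b)$.
3. If $(\beta\to\gamma)(\bar a)$ fails, there is a homomorphism $h:M\to N\in Q$ with $\beta(h\bar a)$ true and $\gamma(h\bar a)$ false. If $(\forall y\gamma)(\bar a)$ fails, there is such a homomorphism with $\gamma(h\bar a,b)$ false for some $b\in N$.

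Afrodite plays by keeping a member of $Q$ and a valuation under which the assumptions hold and the goal fails. She changes the structure only when Eros selects an implication or a universal formula as the goal, and then she uses condition 3.

**Proposition 4.** If there is a finite strategy against $\varphi$, then $T\nvdash\varphi$. The sentences that admit one form a recursively enumerable set.

*Proof.* Take as worlds the finite paths of homomorphisms between members of $Q$, ordered by extension. Each path carries its last structure. By induction on formulas, conditions 1–3 show that this structure is the $\Phi$-profile of the path. We obtain a model of $T$ that refutes $\varphi$.

Conditions 1 and 2 can be checked from the descriptions. Condition 3 concerns finitely many patterns of tuples $\bar a$, and we need a finite certificate for each required $h$.

Let $E$ consist of $\bar a$ and the finite blocks of $M$. For each infinite block $A$, choose an infinite $A'\subseteq A\setminus E$ on which $h$ is constant, or injective into one block. Thin these sets so that each injective image is disjoint from $h(E)$ and from the images of the other chosen sets. Now precompose $h$ with an embedding of $M$ into itself that fixes $E$ and maps each $A\setminus E$ onto $A'$.

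The resulting homomorphism still satisfies condition 3. Its values on $E$, its constant values, and the infinite target blocks of its injective parts are finite data. They determine the pattern of the image of every tuple, so the requirements on the map can be checked against the tables. ∎

### 4.2 Construction of the strategy

**Proposition 5.** If $T$ has bounded diversity and $T\nvdash\varphi$, there is a finite strategy against $\varphi$.

*Proof.* Let $t$ bound the diversity of $\Phi$-profiles. The reduction of a countable profile is simple, with its twin classes as blocks. Allowing empty blocks, we describe it by one of finitely many tables and a vector in $(\mathbb N\cup\{\omega\})^t$.

For a fixed table, call a vector *realized* if it describes the reduction of a profile in a countable model of $T$. If one vector is coordinatewise below another, the first structure embeds in the second.

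The supremum of a nonempty chain of realized vectors is realized. To see this, use the classical language of models of $T$, with a constant for a world and predicates for the blocks. State that the blocks are unions of $\approx$-classes partitioning its domain, and that its profile follows the table with $\approx$ as equality. Prescribe the exact number of classes in each block whose supremum is finite, and arbitrarily many in the others. Every finite part of these requirements holds for some member of the chain. Compactness and the Löwenheim–Skolem theorem give the claim.

Hence every realized vector lies below a maximal one. The maximal vectors form an antichain, which is finite by Dickson's lemma [1]. Let $Q$ consist of the structures they describe, over all tables. The reduction of every profile in a countable model of $T$ embeds in a member of $Q$. In particular, $\varphi$ fails in some member.

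The axioms and conditions 1 and 2 hold because the members of $Q$ are reductions of profiles. For condition 3, realize $M$ at a world $w$ of a countable model, and let $w'\ge w$ witness the failure. Send each element of $M$ to a representative in $D_w$, then to $D_{w'}$, then to its $\approx$-class, and finally into a member of $Q$ by an embedding. This is the required homomorphism. ∎

**Theorem 2.** For a finite witness-free theory $T$ in a finite relational signature, the following are equivalent.

1. $T$ is decidable.
2. $T$ has bounded diversity.
3. Afrodite has a finite strategy against every sentence that $T$ does not prove.
4. There is a total computable function $e$ such that Eros wins the game for every theorem $\varphi$ of $T$ with at most $e(\varphi)$ eigenvariables in each play.

If these conditions fail, the set of theorems of $T$ is $\Sigma^0_1$-complete.

*Proof.* Theorem 1 gives $1\Rightarrow2$ and the last assertion. Proposition 5 gives $2\Rightarrow3$. By Proposition 4, condition 3 makes the non-theorems recursively enumerable, so $3\Rightarrow1$.

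Given 1, compute $e(\varphi)$ by finding a cut-free proof if there is one, and return 0 otherwise. Given 4, the game restricted to $e(\varphi)$ eigenvariables has finitely many positions and can be solved. ∎

**Example 1.** Witness-freeness cannot be dropped. Dense linear order without endpoints, with excluded middle for atoms, admits intuitionistic quantifier elimination and is decidable (see [15]). No two distinct rationals are twins.

**Example 2.** Finite strategies cannot be replaced by finite models. Let $T$ consist of the equality axioms, excluded middle for equations, and
$$\forall x\forall y\,\bigl(x=y\lor P(x)\lor P(y)\bigr).$$
Factor any cone by equality. At most one root element lacks $P$, and exchanging two others at all worlds is an automorphism of the cone. So all profiles have diversity at most 2, and $T$ is decidable.

The sentence $\neg\neg\forall x(P(x)\lor\neg P(x))$ holds in all models with finitely many worlds. It fails in the model of $T$ with worlds $0<1<\cdots$, where world $n$ has domain $\{0,\dots,n\}$ and forces $P(i)$ exactly for $i<n$.

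## 5 Small models and the number of eigenvariables

Call $T$ *discrete* if its axioms have the form $\forall\bar x\,\beta$ with $\beta$ quantifier-free, and include $\forall\bar x(P(\bar x)\lor\neg P(\bar x))$ for every predicate. For these theories we replace bounded diversity by an effective criterion. A single finite game then gives both small models and the bound on eigenvariables.

Discrete theories are witness-free. Their models are exactly those in which every world carries a classical model of $T$ and the maps also reflect atoms. Each relation of a $\Phi_T$-profile is either a Boolean combination of atoms or identically true.

### 5.1 An effective criterion

**Definition 5 (steady theory).** A discrete theory is *steady* if:

- **(R1)** in every classical model, elements $a,b$ that are indistinguishable in the substructure $\{a,b\}$ are indistinguishable in the whole model;
- **(R2)** for some $\ell\ge2$, every indiscernible sequence of length $\ell$ in a reduced classical model lies in one twin class.

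**Proposition 6.** Every decidable discrete theory is steady. It is decidable whether a given discrete theory is steady.

*Proof.* A decidable theory has no independent failures, so Lemma 2(b), applied to one-world models, gives (R1).

Suppose that (R1) holds and (R2) fails. By compactness, some reduced classical model contains an infinite indiscernible set that is not within one twin class. Its substructures are reduced models of $T$. Apply Lemma 4 with $\bar s$ empty. Regard the $N_i$ as one-world cones, and take $\alpha=\neg\varepsilon$, with equality replaced by the definition of $\approx$. By Lemma 1(c), these are independent failures. This proves the first claim.

Let $k$ bound the arities of the predicates. Condition (R1) can be tested on models with at most $k+2$ elements. Suppose that it holds. The two cases of Lemma 4 show that, if (R2) fails, there is a reduced model $B\cup A'$ of $T$ such that:

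- $|B|\le k+2$, and $A'$ has order type $\omega$ and is indiscernible over $B$;
- either $A'$, or $A'$ preceded by one element of $B$, is indiscernible and not within one twin class.

Conversely, such a model refutes (R2). Up to isomorphism, only finitely many structures satisfy the first item. They can be listed effectively, together with interpretations in $(\omega,<)$. All the other requirements are first-order, and hence decidable in these structures. ∎

For example, equality with finitely many unary predicates, all satisfying excluded middle, is steady. The discrete theory of graphs with equality and at most one edge is not: one end of the edge and any number of isolated vertices form an indiscernible set. That theory is therefore undecidable, although all its classical models have diversity at most 2.

### 5.2 A bounded game

Let $T$ be steady. By (R2) and Ramsey's theorem, some $t\ge1$ bounds the diversity of its classical models. Let $\varphi$ have $f$ subformulas and at most $v\ge1$ distinct variables. Put
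$$L=\max(\ell,v),\qquad d=tL,\qquad \mu=f\cdot d^{\,v}.$$

A position of the *bounded game* is a triple $(C,\Gamma,\tau)$. Here $C$ is a classical model of $T$ on an initial segment of $\{1,\dots,d\}$. The goal $\tau$ and the members of $\Gamma$ are instances of subformulas of $\varphi$ over $C$. Afrodite first chooses a one-element $C$, and play starts at $(C,\emptyset,\varphi)$. She loses if there is no such $C$.

The moves are those of Section 2.2, with two changes. Eros instantiates with elements of $C$. In place of a fresh variable, Afrodite chooses an extension $C'\supseteq C$, possibly $C$ itself, and an element of $C'$. Eros wins when the goal is an atom true in $C$, or when $\Gamma$ contains $\bot$ or an atom false in $C$. Afrodite wins all other plays. This is a finite reachability game, so it is determined.

**Proposition 7.** If Afrodite wins the bounded game, $\varphi$ fails in a finite ordinary model of $T$ with at most $d$ elements.

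*Proof.* Order pairs $(C,\Gamma)$ by extension. A pair is a world if, for some $\tau$, it is maximal among the pairs from which Afrodite wins with goal $\tau$. Giving this world the structure $C$ defines a finite ordinary model of $T$. We prove two claims for all worlds by simultaneous induction on $\sigma$:

1. If $\sigma\in\Gamma$, then $(C,\Gamma)\Vdash\sigma$.
2. If Afrodite wins from $(C,\Gamma,\sigma)$, then $(C,\Gamma)\nVdash\sigma$.

Atoms and $\bot$ follow from the winning condition.

For claim 1, maximality ensures that $\Gamma$ contains both conjuncts of a conjunction, one disjunct of a disjunction, one instance of an existential formula, and all instances of a universal formula. For $\beta\to\gamma\in\Gamma$, either $\gamma\in\Gamma$ or Afrodite wins with goal $\beta$. The same holds at all later worlds, so the induction hypothesis applies.

For claim 2, the cases $\land,\lor,\exists$ follow directly from the moves. For $\to$ and $\forall$, make the move, take Afrodite's winning reply, and extend the resulting pair to a maximal one for the new goal. That world witnesses the failure.

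Finally, extend Afrodite's initial pair to a maximal one for the goal $\varphi$. By claim 2, this world refutes $\varphi$. ∎

**Proposition 8.** If Eros wins the bounded game, he wins the game for $\varphi$ with at most $2\mu^2$ eigenvariables in each play.

*Proof.* Eros can win the bounded game without repeating a position. There are at most $\mu$ instances of subformulas. The pair $(C,\Gamma)$ only grows, so it takes at most $d+\mu\le2\mu$ values in a play. Such a play therefore has at most $2\mu^2$ positions. We simulate each of its moves in the real game using at most one eigenvariable.

At the start, and after each new eigenvariable, Eros uses excluded middle to make Afrodite decide all atoms over the available variables. If her decisions violate an instance of an axiom, he wins by propositional reasoning from that instance. Otherwise they define a classical model of $T$. Let $M$ be its reduction. None of these moves introduces an eigenvariable.

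Call a twin class of $M$ *large* if it has at least $L$ elements. Let $H$ be the group of permutations that preserve each large class and fix all other elements. These are automorphisms of $M$. Eros maintains a bounded position $(C,\Gamma,\tau)$ with two properties.

- The structure $C$ is identified with a substructure of $M$ consisting of $L$ elements of each large class and all elements of the other classes. Thus $|C|\le d$.
- Each $\beta(\bar c)\in\Gamma$ has a counterpart $\beta(\bar x)$ among the real assumptions, where $\bar x$ names $h\bar c$ for some $h\in H$. The real goal is a counterpart of $\tau$ in the same sense. The permutation $h$ may depend on the formula.

Eros plays each move on the counterpart of the selected formula and copies Afrodite's propositional choices back. When his bounded strategy chooses an element $c$, he chooses a variable naming $hc$.

Suppose that a move introduces an eigenvariable naming $b$, and let $M'$ be the new reduction. By (R1), $M'$ extends $M$ by at most one element. Non-twins of $M$ remain non-twins. Any $\ell$ elements of a large class form an indiscernible sequence, so by (R2) the class does not split in $M'$. Hence $H$ extends to a subgroup of the new group $H'$. If $b$ is new and does not join an old large class, add it to $C$. Otherwise leave $C$ unchanged. The resulting $C'$ has the first property.

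Let the selected formula have parameters $\bar c$, and let its counterpart have parameters $h\bar c$. Either $h^{-1}b$ belongs to $C'$, or it lies in a large class. In the latter case a transposition in $H'$ that fixes $\bar c$ moves it into $C'$, since $|\bar c|\le v-1<L$. Eros records $C'$ and this element as Afrodite's choice in the bounded game. The second property is preserved.

Members of $H$ preserve atoms. When the bounded play ends, therefore, the real assumptions contain the goal, or $\bot$, or an atom together with its negation. Eros wins with no further eigenvariable. ∎

We can now state the result for discrete theories.

**Theorem 3.** For a finite discrete theory $T$ in a finite relational signature, the following are equivalent.

1. $T$ is decidable.
2. $T$ is steady.
3. There is a constant $c$ such that every unprovable sentence with at most $v\ge1$ variables fails in a finite ordinary model of $T$ with at most $cv$ elements.
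4. $T$ has the finite model property.

An algorithm decides from the axioms whether these conditions hold. If they do, $c$ can be chosen so that Eros wins the game for every theorem with $f$ subformulas and at most $v\ge1$ variables using at most $2\bigl(f\cdot(cv)^v\bigr)^2$ eigenvariables in each play.

*Proof.* Proposition 6 gives $1\Rightarrow2$ and the algorithm. Suppose that $T$ is steady, and put $c=t\ell$, so that $d\le cv$. By Propositions 7 and 8, Eros wins the bounded game exactly when $T\vdash\varphi$. The same propositions then give condition 3 and the bound on eigenvariables. The implication $3\Rightarrow4$ is trivial, and $4\Rightarrow1$ follows by enumerating proofs and finite models. ∎

## 6 Conclusion

For finite witness-free relational theories, a bound on the number of essentially different elements is both necessary and sufficient for decidability. Searching in parallel for a proof and for a finite Afrodite strategy is thus one procedure that decides every decidable theory of this kind. Searching for finite models does not achieve this, as Example 2 shows. For discrete theories finite models do suffice, and the bound on their number of elements also controls the number of eigenvariables.

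Two questions remain open. The strategies of Section 4 come from compactness and Dickson's lemma, so our proof gives no explicit complexity bound outside the discrete case. We do not know whether every decidable witness-free theory is decidable in elementary time. We also have no classification of theories with strictly positive existential quantifiers, where Example 1 shows that a different criterion is needed.
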